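\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{bound}{Bound}
\newtheorem{fact}{Fact}
\newcommand{\p}{{\rm P}}
\newcommand{\e}{{\rm E}}
\DeclareMathOperator{\tr}{tr}

\title{The optimal coefficient in the BSSC information inequality, and improved coefficients for binary-input channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Binary-input broadcast channels are known to satisfy $I(U;Y_1)+I(V;Y_2)-\eta I(U;V)\le\max\{I(X;Y_1),I(X;Y_2)\}$ with $\eta=1$. We prove that the least valid $\eta$ for the binary skew-symmetric channel (BSSC) is $\log_2(4/3)=0.415\ldots$. For every binary-input channel with finite outputs some $\eta<1$ is valid, unless both receivers see the same Z-channel. We give an explicit valid coefficient, which is optimal when the receivers see the same binary-output channel. These inequalities remain true if one of $U,V$ is a finite-dimensional quantum system. For the BSSC with $\eta=1$, both may be quantum.
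\end{abstract}

\section{Introduction}

In a two-receiver broadcast channel \cite{cov72}, a sender $X$ has one private message for each of the receivers $Y_1,Y_2$. All alphabets in this paper are finite. The standard single-letter inner bound is Marton's.

\begin{bound}\cite{mar79}\label{bd:inner}
If $(U,V,W)\to X\to(Y_1,Y_2)$ is a Markov chain, the following rates are achievable:
\begin{align*}
R_1&\le I(U,W;Y_1),\qquad R_2\le I(V,W;Y_2),\\
R_1+R_2&\le\min_i I(W;Y_i)+I(U;Y_1|W)+I(V;Y_2|W)-I(U;V|W).
\end{align*}
\end{bound}

For binary $X$, its sum rate is evaluated by the case $\eta=1$ of the inequality
\begin{equation}\label{eq:main}
I(U;Y_1)+I(V;Y_2)-\eta I(U;V)\le\max\{I(X;Y_1),I(X;Y_2)\}.
\end{equation}
Hajek and Pursley \cite{hap79} treated independent $U,V$. For the BSSC, Nair and Wang \cite{naw08} conjectured the case $\eta=1$ and Jog and Nair \cite{jon09} proved it. Geng, Jog, Nair and Wang \cite{gjnw} extended it to all binary-input channels. Gohari, Nair and Anantharam \cite{gna12} showed that for the BSSC one receiver may be given a weight larger than one, and that this fails for general channels. The whole region for binary inputs was evaluated in \cite{agn19}. Marton's bound has since been shown to be suboptimal for some channels \cite{hll26}. Our results concern the inequality and the bound, and make no claim about capacity.

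To our knowledge, the coefficient $1$ in \eqref{eq:main} has not been lowered. For a given channel, let $\eta^*$ be the least $\eta\ge0$ such that \eqref{eq:main} holds for every Markov chain $(U,V)\to X\to(Y_1,Y_2)$.

For $0<\epsilon\le1$, the \emph{Z-channel} $Z_\epsilon$ sends $0$ to $0$, and sends $1$ to $1$ with probability $\epsilon$ and to $0$ otherwise. The \emph{mirror image} of a channel is obtained by exchanging its inputs. We identify channels that agree after renaming outputs and merging outputs of equal likelihood ratio. In the BSSC, $Y_2$ sees $Z_{1/2}$ and $Y_1$ sees its mirror image.

\begin{theorem}\label{th:bssc}
For the BSSC, $\eta^*=\log_2(4/3)$.
\end{theorem}

\begin{theorem}\label{th:strict}
For a binary-input broadcast channel, $\eta^*=1$ if for some $\epsilon\in(0,1]$ both receivers see $Z_\epsilon$, or both see its mirror image. In all other cases $\eta^*<1$.
\end{theorem}

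The next result gives an explicit coefficient. For a channel $K$ with rows $K_0,K_1$, let $\kappa(K)$ be the infimum of those $\eta>0$ for which
\begin{equation}\label{eq:kappa}
D(K_x\|PK)\le\eta\ln\Big(1+\frac{\chi^2(K_x\|PK)}{\eta}\Big),
\qquad
\chi^2(K_x\|PK)\le\eta\,\frac{1-P(x)}{P(x)}
\end{equation}
for $x=0,1$ and every input law $P$ of full support. Here $PK$ is the output law and $D$ is in nats. Both conditions become weaker as $\eta$ grows.

\begin{theorem}\label{th:kappa}
Let $X$ be binary and let $\kappa_i$ be the value of $\kappa$ for the channel to $Y_i$. For all $\lambda_1,\lambda_2>0$, all $\eta\ge\max_i\lambda_i\kappa_i$ and all $(U,V)\to X\to(Y_1,Y_2)$,
\begin{equation}\label{eq:weighted}
\lambda_1I(U;Y_1)+\lambda_2I(V;Y_2)-\eta I(U;V)\le\max_i\lambda_iI(X;Y_i).
\end{equation}
Moreover $\kappa\le1$, with equality only for Z-channels and their mirror images. If both receivers see the same binary-output channel $K$, then $\eta^*=\kappa(K)$.
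\end{theorem}

For example, two binary symmetric channels with crossover probability $1/4$ have $\eta^*\approx0.35$.

In the entanglement-assisted analogue of Marton's bound \cite{dhl10}, the auxiliaries are quantum systems. The cardinality reduction behind the earlier proofs is then unavailable.

\begin{theorem}\label{th:quantum}
Let $X$ be a classical bit and let $U,V$ be finite-dimensional quantum systems, with joint state $\sum_x|x\rangle\langle x|\otimes\sigma_x$. Let the classical outputs $Y_1,Y_2$ be generated from $X$ alone.
\begin{enumerate}
\item[(a)] If one of $U,V$ is classical, then every inequality of the form \eqref{eq:weighted} that is valid for all classical auxiliaries remains valid.
\item[(b)] If one receiver sees a Z-channel and the other the mirror image of a Z-channel, as in the BSSC, then \eqref{eq:main} holds with $\eta=1$ for all $\sigma_0,\sigma_1$.
\end{enumerate}
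\end{theorem}

The proofs proceed in four steps.
\begin{enumerate}
\item Following \cite{goa09,jon09}, we reduce to binary $U,V$ with $X$ a Boolean function of them.
\item We settle $X=U\oplus V$ by a concavity argument, and $X=U$ by strong data processing.
\item For $X=U\wedge V$ we find a coordinate in which the inequality follows from the concavity of one function for each receiver. Where this concavity fails, as it does for the BSSC, we exclude local minima directly.
\item We replace quantum auxiliaries by classical ones that do at least as well in the limit.
\end{enumerate}

\section{Main}

Write $\bar a=1-a$, and let $h$ be the binary entropy in nats. For a channel $K$, put $K_q=\bar qK_0+qK_1$ and let $f(q)$ be the mutual information when $\p(X=1)=q$. Put $D(q)=D(K_0\|K_q)$ and $C(q)=\chi^2(K_0\|K_q)$. Direct computation gives, for $0<q<1$,
\begin{equation}\label{eq:basic}
D=f-qf',\qquad C=qD'=-q^2f'',\qquad
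q\bar q\,|f''|=1-\sum_y\frac{K_0(y)K_1(y)}{K_q(y)}.
\end{equation}
A subscript $i$ on $f,D,C$ refers to receiver $i$.

Fix $p=\p(X=1)\in(0,1)$ and $\eta>0$. Let $q_U=\p(X=1|U)$ and $q_V=\p(X=1|V)$. Since $I(U;Y_1)=f_1(p)-\e f_1(q_U)$, inequality \eqref{eq:weighted} is equivalent to
\begin{equation}\label{eq:goal}
\Gamma:=\lambda_1\e f_1(q_U)+\lambda_2\e f_2(q_V)+\eta I(U;V)\ \ge\ \min_i\lambda_if_i(p).
\end{equation}
The following reduction is that of \cite{goa09,jon09}. We check that it works for all weights.

\begin{fact}
For fixed $p$, the infimum of $\Gamma$ is attained with binary $U,V$ and with $X$ a function of $(U,V)$.
\end{fact}
\begin{proof}
Write $X$ as a function of $(U,V,N)$, with $N$ finite and independent of $(U,V)$. Replacing $V$ by $(V,N)$ does not increase $\Gamma$. Now hold $\p(v,x|u)$ fixed and vary $\p(u)$ subject to $\p(X=1)=p$. The terms $\e f_1(q_U)$ and $H(V|U)$ are linear, while $\e f_2(q_V)$ and $H(V)$ are concave. So $\Gamma$ is minimized at a vertex, where $U$ takes at most two values. Do the same for $V$. Neither step enlarges the support, so $X$ remains a function of $(U,V)$. The resulting family of laws is compact.
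\end{proof}

Up to relabeling $U$ and $V$, the nonconstant functions are $U\oplus V$, $U$, $V$, $U\wedge V$ and $U\vee V$. The last becomes $U\wedge V$ when both channels are mirrored. It therefore suffices to verify \eqref{eq:goal} at a minimizer in each of the three cases below, treating the third for the mirrored pair as well.

\subsection{Case 1: $X=U\oplus V$}

If some pair $(u,v)$ has probability zero, changing the function there turns it into an AND or an OR. Otherwise subtract $\delta(-1)^{u+v+x}$ from $\p(u,v,x)$, with $\delta>0$ small. This preserves all pairwise marginals, so it gives a minimizer of full support.

Consider the polytope of laws having the same $p$ and the same law of $(U,V)$. On it $\Gamma$ is concave and has a minimum in the relative interior, so $\Gamma$ is constant. The polytope contains the law with $X$ independent of $(U,V)$. Hence $\Gamma\ge\lambda_1f_1(p)+\lambda_2f_2(p)$, and \eqref{eq:goal} holds for every $\eta>0$.

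\subsection{Case 2: $X=U$ or $X=V$}

By symmetry consider $X=U$. With $\psi=\lambda_2f_2-\eta h$ we have
\[
\Gamma=\e\,\psi(q_V)+\eta h(p).
\]

\subsubsection{Case 2.1: general channels}

By \eqref{eq:basic}, the second condition in \eqref{eq:kappa}, for either $x$, says that $q\bar q|f''|\le\eta$. Equivalently, $f-\eta h$ is convex, which is the usual strong data processing condition \cite{pow17}. If $\eta>\lambda_2\kappa_2$, then $\psi$ is convex and Jensen's inequality gives $\Gamma\ge\lambda_2f_2(p)$.

Again by \eqref{eq:basic}, this condition holds at $\eta=1-\sum_y\min\{K_0(y),K_1(y)\}$. That number is less than $1$ unless $K$ is the noiseless channel $Z_1$.

\subsubsection{Case 2.2: the BSSC}

Let $\lambda_1=\lambda_2=1$ and $\eta=\log_2(4/3)$. Here $f_2(q)=h(q/2)-q\ln2$ and $f_1(q)=f_2(\bar q)$. Thus
\[
q\bar q\,\psi''(q)=\eta-\frac{1-q}{2-q},
\]
so $\psi$ is concave on $[0,q_0]$ and convex on $[q_0,1]$ for some $q_0<1/2$. Its tangent at $1/2$ has intercept $D_2(1/2)-\eta\ln2=0$, so the tangent is the line $2q\psi(1/2)$. This line lies below $\psi$ on $[q_0,1]$ by convexity. It also does so on $[0,q_0]$, by concavity and $\psi(0)=0$.

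Consequently, the function equal to this line on $[0,1/2]$ and to $\psi$ on $[1/2,1]$ is a convex minorant of $\psi$. For $p\ge1/2$, Jensen's inequality gives $\Gamma\ge f_2(p)$. For $p\le1/2$, it gives
\[
\e\,\psi(q_V)\ge2p\,\psi(1/2)\ge\psi(\bar p),
\]
where the last step uses convexity on $[1/2,1]$ and $\psi(1)=0$. So $\Gamma\ge f_2(\bar p)=f_1(p)$.

\subsection{Case 3: $X=U\wedge V$}

Let $(U,V)=(1,1),(1,0),(0,1),(0,0)$ have probabilities $p,\,pa_1,\,pa_2,\,pb$. The parameters range over the triangle $a_1+a_2+b=t$, where $t=\bar p/p$. Put
\[
q_i=\frac1{1+a_i},\qquad F_i(a)=(1+a)f_i\Big(\frac1{1+a}\Big),\qquad \ell(s)=s\ln s.
\]
Then $f_i(p)=pF_i(t)$. By \eqref{eq:basic}, $F_i'(a)=D_i(q)$ and $F_i''(a)=-qC_i(q)$ at $q=1/(1+a)$. Also
\begin{align}
\Gamma/p&=\lambda_1F_1(a_1)+\lambda_2F_2(a_2)+\eta I(U;V)/p,\nonumber\\
I(U;V)/p&=\ell(1+t)+\ell(b)+\sum_{i=1}^2\big[\ell(a_i)-\ell(1+a_i)-\ell(a_i+b)\big].\label{eq:I}
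\end{align}
The edges $a_1=0$ and $a_2=0$ belong to Case 2. A point with $b=0$ and $a_1,a_2>0$ is not a minimizer, because $\ell'(0+)=-\infty$ and the other terms are smooth there. Only local minima in the interior of the triangle remain.

At an interior point set $z=a_1a_2/b$ and
\[
G(a)=\ell(1+a)-\ell(z+a)+\ell(z).
\]
The $2\times2$ table with entries $z,a_1,a_2,b$ has rank one. Its mutual information is therefore zero, that is,
\[
0=\ell(z+t)+\ell(z)+\ell(b)+\sum_{i=1}^2\big[\ell(a_i)-\ell(z+a_i)-\ell(a_i+b)\big].
\]
Subtracting this from \eqref{eq:I} gives $I(U;V)/p=G(t)-G(a_1)-G(a_2)$.

Now use the coordinate $\xi=\ln(1+a/z)$, and define $\phi_i(\xi)=\lambda_iF_i(a)-\eta G(a)$, so that $\phi_i(0)=0$. Let $\xi_i$ correspond to $a_i$. Since $(1+a_1/z)(1+a_2/z)=1+t/z$, the value $\xi_1+\xi_2$ corresponds to $t$. We have
\begin{equation}\label{eq:split}
\Gamma/p=\phi_1(\xi_1)+\phi_2(\xi_2)+\eta G(t).
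\end{equation}
With $q=1/(1+a)$ and $u=(z+a)/(1+a)=1-\bar zq$, differentiation gives
\begin{align}
\frac{\phi_i''(\xi)}{z+a}
&=\lambda_iD_i(q)+\eta\ln u+\eta-u\big(\eta+\lambda_iC_i(q)\big)\label{eq:second}\\
&\le\lambda_iD_i(q)-\eta\ln\big(1+\lambda_iC_i(q)/\eta\big).\label{eq:log}
\end{align}
The last step is $\ln s\le s-1$ at $s=u(1+\lambda_iC_i(q)/\eta)$.

\subsubsection{Case 3.1: general channels}

\begin{claim}\label{cl:concave}
If $\lambda_iD_i\le\eta\ln(1+\lambda_iC_i/\eta)$ on $(0,1)$ for $i=1,2$, then \eqref{eq:goal} holds at every interior point.
\end{claim}
\begin{proof}
By \eqref{eq:log} each $\phi_i$ is concave. Hence $\phi_i(\xi_i)\ge\theta_i\phi_i(\xi_1+\xi_2)$, where $\theta_i=\xi_i/(\xi_1+\xi_2)$. Then \eqref{eq:split} gives $\Gamma\ge\theta_1\lambda_1f_1(p)+\theta_2\lambda_2f_2(p)$.
\end{proof}

The hypothesis holds when $\eta>\max_i\lambda_i\kappa_i$, and mirroring does not change $\kappa$. Together with Cases 1 and 2.1, this proves \eqref{eq:weighted} for such $\eta$. The endpoint follows by continuity.

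\begin{claim}\label{cl:delta}
Let $K_0\ne K_1$ and $\Delta_\eta=\eta\ln(1+C/\eta)-D$. Then $\Delta_\eta(0)=0$ and $\Delta_1\ge0$. If $K$ is not of the form $Z_\epsilon$, there is $\eta_0<1$ such that $\Delta_\eta$ is strictly increasing on $[0,1)$ for every $\eta>\eta_0$.
\end{claim}
\begin{proof}
Let $L=K_0/K_q$, and let $\e_0$ denote expectation under $K_0$. Then $C=\e_0(L-1)$ and $q\,\partial_qL=L(L-1)$. Therefore
\begin{equation}\label{eq:tau}
\Delta_\eta'(q)=\frac{\e_0(L-1)^2}{q(\eta+C)}\,\big(\eta-\tau(q)\big),
\qquad
\tau(q)=\frac{(\e_0(L-1))^2}{\e_0(L-1)^2}\le1.
\end{equation}
This gives $\Delta_1\ge0$.

Put $r=K_1/K_0$ on the support of $K_0$. If $r$ is constant, then $K$ is some $Z_\epsilon$. Suppose it is not. The variable $(L-1)/q=(1-r)/(\bar q+qr)$ is an injective function of $r$, so it is not constant. Thus $\tau$ extends continuously to $[0,1)$ with values below $1$. The same holds at $q=1$ if $r$ has no zeros. If $r$ has zeros, then $\tau(1-)=K_0\{r=0\}<1$. Take $\eta_0=\sup\tau$.
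\end{proof}

Apply Claim \ref{cl:delta} to $K$ and to its mirror image, and use Case 2.1. This shows that $\kappa(K)\le1$, with strict inequality unless $K$ is a Z-channel or the mirror image of one.

\subsubsection{Case 3.2: the BSSC}

For the rest of this section $\lambda_1=\lambda_2=1$. Claim \ref{cl:concave} gives nothing below $\eta=1$ when a receiver sees $Z_\epsilon$. We therefore examine local minima, as was done in \cite{jon09,gjnw,gna12}.

\begin{claim}\label{cl:local}
Suppose neither channel has equal rows. At an interior local minimum, with $D_i,C_i$ evaluated at $q_i$,
\begin{enumerate}
\item[(i)] $e^{-D_i/\eta}=1-\bar zq_i$ for $i=1,2$;
\item[(ii)] $q_i\bar q_i|f_i''(q_i)|<\eta$ for $i=1,2$;
\item[(iii)] $S_1+S_2\ge0$, where $S_i=e^{-D_i/\eta}\big(\eta-C_i/(e^{D_i/\eta}-1)\big)$.
\end{enumerate}
\end{claim}
\begin{proof}
Eliminate $b$ in \eqref{eq:I}. The derivative of $\Gamma/p$ in $a_i$ is then $D_i+\ln(1-\bar zq_i)\cdot\eta$. This gives (i), and also $\bar z>0$.

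For (ii), move along the line on which $(a_1,b)$ is scaled and $a_2=t-a_1-b$. The law of $U$ given $V=0$ stays fixed, and $U=X$ given $V=1$. Up to an affine term,
\[
\Gamma=pF_1(a_1)+\eta H(U)+p(1+a_2)(f_2-\eta h)(q_2).
\]
The first two terms together have negative second derivative. The second derivative of the third in $a_2$ is $pq_2^3(f_2-\eta h)''(q_2)$, which must therefore be positive. The case $i=1$ is symmetric.

For (iii), vary $\xi_1$ with $z$ and $\xi_1+\xi_2$ fixed, which keeps $t$ fixed. By \eqref{eq:split}, $\phi_1''(\xi_1)+\phi_2''(\xi_2)\ge0$. Substituting (i) in \eqref{eq:second}, and using $z+a=\bar zu/(1-u)$, gives $\phi_i''(\xi_i)=\bar zS_i$.
\end{proof}

For the BSSC let $\eta=\log_2(4/3)$ and $k=1/\eta$, so that $2.4<k<2.41$. Here
\[
D_1(q)=-\tfrac12\ln(1-q^2),\qquad D_2(q)=-\ln(1-q/2),\qquad q\bar q|f_1''(q)|=\frac q{1+q}.
\]
Suppose there is an interior local minimum. By (ii), $q_1<1/(k-1)<5/7$. By (i) for $i=2$ and the convexity of $(1-q/2)^k$,
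\[
\bar z=\frac{1-(1-q_2/2)^k}{q_2}\ge1-2^{-k}>0.81.
\]
The function $g(q)=(1-q^2)^{k/2}$ is concave on $[0,5/7]$, since $g''$ has the sign of $(k-1)q^2-1$. Also $g(0)=1$ and
\[
g(5/7)>(24/49)^{1.205}>0.423>1-0.81\cdot\tfrac57.
\]
Hence $g(q_1)>1-0.81q_1>1-\bar zq_1$, which contradicts (i) for $i=1$.

Mirroring the BSSC only exchanges its receivers. With Cases 1 and 2.2, we conclude that $\eta^*\le\log_2(4/3)$.

\subsubsection{Case 3.3: $\eta$ close to one}

We now prove that $\eta^*<1$ outside the exceptional cases of Theorem \ref{th:strict}. If one channel has equal rows, then $\eta^*=0$. Suppose one channel, say the second, is noiseless. Then the first is not, and by Case 2.1 some $\eta<1$ satisfies
\[
I(U;Y_1)\le\eta I(U;X)\le\eta I(U;V)+H(X|V).
\]
This is \eqref{eq:main}.

For all other pairs, Cases 1 and 2 are settled for $\eta$ near $1$. Our assumptions are invariant under mirroring, so it is enough to treat Case 3 for the given pair. If neither channel is of the form $Z_\epsilon$, Claims \ref{cl:concave} and \ref{cl:delta} do so.

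By symmetry, let the first channel be $Z_\epsilon$ with $\epsilon<1$. Suppose interior local minima exist along a sequence $\eta\uparrow1$, with $p$ allowed to vary. By (i) and Bernoulli's inequality,
\begin{equation}\label{eq:window}
\epsilon\le\bar z=\frac{1-(1-\epsilon q_1)^{1/\eta}}{q_1}\le\frac\epsilon\eta.
\end{equation}
If the second channel is $Z_{\epsilon'}$, the same bounds hold with $\epsilon'$. This forces $\epsilon'=\epsilon$, which is excluded.

Otherwise Claim \ref{cl:delta} applies to the second channel. For $\eta$ near $1$, the function $(1-e^{-D_2(q)/\eta})/q$ then has derivative
\[
q^{-2}\big[e^{-D_2/\eta}(1+C_2/\eta)-1\big]>0.
\]
It tends to $D_2'(0)/\eta$ as $q\to0$ and equals $\bar z$ at $q_2$. By \eqref{eq:window}, $D_2'(0)<\epsilon$. On the other hand $\epsilon\le\bar z\le D_2(q_2)/(\eta q_2)$. So along a subsequence $q_2\to q^*>0$.

Since $e^{-D_2(q_2)/\eta}\ge z\to\bar\epsilon>0$, the value $D_2(q^*)$ is finite, and hence so is $C_2(q^*)$. Claim \ref{cl:delta} gives $C_2(q^*)>e^{D_2(q^*)}-1$, so $S_2$ has a negative limit. For the first channel $C_1=e^{D_1}-1$ and $0<D_1\le-\ln\bar\epsilon$. The ratio $(e^{D_1}-1)/(e^{D_1/\eta}-1)$ tends to $1$ uniformly on this range, so $S_1\to0$. This contradicts (iii).

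Thus, for all $\eta<1$ close enough to $1$, there is no interior local minimum for any $p$.

\subsection{Optimality of the coefficients}

\paragraph{The BSSC.}
Take $p=1/2$ and $U=X$. Let $V=0$ with probability $2\delta$ when $X=0$, and let $V=1$ otherwise. Then \eqref{eq:main} reads $I(V;Y_2)\le\eta I(V;X)$. As $\delta\to0$,
\[
I(V;Y_2)=\delta\ln\tfrac43+O(\delta^2),\qquad I(V;X)=\delta\ln2+O(\delta^2).
\]
This completes the proof of Theorem \ref{th:bssc}.

\paragraph{Two copies of $Z_\epsilon$.}
If $\epsilon=1$, take $U=V=X$ uniform. If $\epsilon<1$, take an interior point of Case 3 with $z=\bar\epsilon$, for which $F_1=F_2=G$. In both cases \eqref{eq:main} is an equality at $\eta=1$ and $I(U;V)>0$. This completes the proof of Theorem \ref{th:strict}.

\paragraph{Two copies of a binary-output channel.}
If the rows are equal, then $\eta^*=\kappa=0$. If they differ and some entry vanishes, the previous paragraph gives $\eta^*=\kappa=1$. So let the rows be distinct and positive, and suppose \eqref{eq:main} holds for some $\eta>0$.

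Taking $U=X$ and arbitrary $V$ shows that $f-\eta h$ is convex. This is the second condition in \eqref{eq:kappa}.

By \eqref{eq:split}, $2\phi(\xi)\ge\phi(2\xi)$ for all $z,\xi>0$, and so $\phi''(0)\le0$. The choice $z=\eta/(\eta+C(1))$ gives equality in \eqref{eq:log} at $a=0$. Hence $\Delta_\eta(1)\ge0$. For binary outputs,
\[
\tau(q)=\frac{q^2d^2}{q^2d^2+K_0(0)K_0(1)},\qquad d=K_1(1)-K_0(1),
\]
which increases with $q$. By \eqref{eq:tau}, $\Delta_\eta$ takes its minimum on $[0,1]$ at an endpoint, so $\Delta_\eta\ge0$. This is the first condition in \eqref{eq:kappa} for $x=0$, and mirroring gives it for $x=1$. Thus $\eta\ge\kappa$, which completes the proof of Theorem \ref{th:kappa}.

\section{Quantum auxiliaries}

A \emph{test} is an operator $0\le T\le1$. For $A\ge0$ and $\omega>0$, not necessarily normalized, put
\[
E_\gamma(A\|\omega)=\max_T\tr T(A-\gamma\omega),\qquad
\Psi(A\|\omega)=\int_1^\infty E_\gamma(A\|\omega)\frac{d\gamma}\gamma.
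\]
Let $D(A\|\omega)=\tr A(\ln A-\ln\omega)$. Frenkel's integral formula \cite{fre23} states, after a change of variables, that
\begin{equation}\label{eq:frenkel}
D(A\|\omega)=\tr(A-\omega)+\int_0^1\big[E_\gamma(A\|\omega)-\tr(A-\gamma\omega)\big]\frac{d\gamma}\gamma+\Psi(A\|\omega).
\end{equation}
Both integrands are nonnegative. The use of this formula to carry classical inequalities over to quantum states is developed in \cite{hit24}. We treat vectors as diagonal operators.

For a state $\omega>0$, define
\[
\pi_A(s)=\max\{\tr TA:\ T\text{ a test},\ \tr T\omega=s\}.
\]
This function is concave and nondecreasing, with $\pi_A(0)=0$ and $\pi_A(1)=\tr A$. Let $N$ be a power of two and let $\mu$ be the uniform law on $\{1,\dots,N\}$. The \emph{profile} of $(A,\omega)$ is the nonincreasing vector $\mathbf a$ with entries $\pi_A(j/N)-\pi_A((j-1)/N)$. As $N\to\infty$,
\begin{equation}\label{eq:profile}
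E_\gamma(\mathbf a\|\mu)=\max_{0\le j\le N}\big[\pi_A(j/N)-\gamma j/N\big]\ \uparrow\ E_\gamma(A\|\omega).
\end{equation}
By \eqref{eq:frenkel} and monotone convergence, $D(\mathbf a\|\mu)\to D(A\|\omega)$.

By continuity we may assume $\sigma_0,\sigma_1>0$. Put $\rho=\sigma_0+\sigma_1$, and denote marginals by superscripts.

\subsection{Case 1: one classical auxiliary}

\begin{claim}\label{cl:psi}
For $A,B,\omega>0$,
\[
\Psi(A\|\omega)+\Psi(B\|\omega)\le D(A+B\|\omega)-\tr(A+B-\omega).
\]
\end{claim}
\begin{proof}
Let $m_\gamma(A)=\tr A-E_\gamma(A\|\omega)=\min_T[\tr(1-T)A+\gamma\tr T\omega]$. By \eqref{eq:frenkel}, the left side minus the right side equals
\[
\big[D(A\|\omega)+D(B\|\omega)-D(A+B\|\omega)\big]
+\int_0^1\big(m_\gamma(A)+m_\gamma(B)\big)\frac{d\gamma}\gamma-\tr\omega.
\]
The bracket does not depend on $\omega$. Let $T_\gamma$ project onto the positive eigenspace of $A-\gamma(A+B)$; integrals of these projections also appear in \cite{chl25}. Bound $m_\gamma(A)$ using the test $T_\gamma$, and $m_\gamma(B)$ using $1-T_{1-\gamma}$. Since $\int_0^1(T_\gamma+1-T_{1-\gamma})\,d\gamma=1$, the resulting upper bound does not depend on $\omega$. At $\omega=A+B$ these tests are optimal and both sides of the claim vanish. So the upper bound is zero.
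\end{proof}

Let $V$ be classical, with $\sigma_x=\sum_v\sigma_{xv}\otimes|v\rangle\langle v|$, and put $\omega=\rho^U$. We construct a classical $U'\in\{1,\dots,N\}$ without changing the law of $(V,X)$.

Fix $v$, and write $A=\sigma_{1v}$, $B=\sigma_{0v}$ and $p_v=\tr(A+B)$. Let $\mathbf a$ be the profile of $(A,\omega)$, and let $\mathbf b$ be that of $(B,\omega)$ in reverse order. Both have positive entries, so there is $c>0$ for which
\[
P_v(j)=\max\{\mathbf a_j,\mathbf b_j,c/N\}
\]
has total mass $p_v$. Set $\p(U'=j,V=v)=P_v(j)$. In order of increasing $j$, assign $X=1$ to the first $\tr A$ units of this mass and $X=0$ to the rest.

By \eqref{eq:profile} and Claim \ref{cl:psi},
\[
\Psi(P_v\|c\mu)\le\Psi(\mathbf a\|c\mu)+\Psi(\mathbf b\|c\mu)\le D(A+B\|c\omega)-p_v+c.
\]
Since $P_v\ge c\mu$, formula \eqref{eq:frenkel} shows that the left side is $D(P_v\|c\mu)-p_v+c$. Thus $D(P_v\|p_v\mu)\le D(A+B\|p_v\omega)$. Summing over $v$ gives
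\[
I(U';V)\le\sum_vD(P_v\|p_v\mu)\le I(U;V).
\]

The construction also gives
\begin{align*}
\p(U'\le j,V=v,X=1)&\ge\pi_A(j/N),\\
\p(U'>j,V=v,X=0)&\ge\pi_B(1-j/N).
\end{align*}
So every test with $\tr T\omega=j/N$ satisfies
\[
\p(U'\le j,X=1)\ge\tr T\sigma_1^U,\qquad \p(U'\le j,X=0)\le\tr T\sigma_0^U.
\]
For real $c_0,c_1$, compare $\max_T\tr T(c_0\sigma_0^U+c_1\sigma_1^U)$ with the same quantity for $U'$. The lower limit of the latter, as $N\to\infty$, is at least the former. For $c_1\ge0\ge c_0$ this follows from the last display, and for the opposite signs by complementing the tests. For equal signs both quantities depend only on $p$.

Now $I(U;Y_1)$ is a sum of relative entropies between linear combinations of $\sigma_0^U$ and $\sigma_1^U$. By \eqref{eq:frenkel} and Fatou's lemma, $\liminf_N I(U';Y_1)\ge I(U;Y_1)$. Applying the classical inequality to $(U',V,X)$ proves Theorem \ref{th:quantum}(a).

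\subsection{Case 2: opposite Z-channels}

Let $Y_1$ see the mirror image of $Z_{\epsilon_1}$ and let $Y_2$ see $Z_{\epsilon_2}$. Let $\alpha$ and $\beta$ be the states proportional to $\rho^U-\epsilon_1\sigma_0^U$ and $\rho^V-\epsilon_2\sigma_1^V$. Conditioning on the two values of $Y_1$ gives
\[
H(U|Y_1)=-\tr\rho^U\ln\alpha-\epsilon_1D(\sigma_0^U\|\bar p\alpha),
\]
and similarly for $V$. At $\eta=1$ the left side of \eqref{eq:main} is $H(UV)-H(U|Y_1)-H(V|Y_2)$, which therefore equals
\begin{equation}\label{eq:var}
\epsilon_1D(\sigma_0^U\|\bar p\alpha)+\epsilon_2D(\sigma_1^V\|p\beta)-D(\rho\|\alpha\otimes\beta).
\end{equation}
Replacing $\alpha,\beta$ by other positive states can only decrease \eqref{eq:var}, by nonnegativity of relative entropy.

Let $\mathbf a,\mathbf b$ be the profiles of $(\sigma_0^U,\alpha)$ and $(\sigma_1^V,\beta)$. Consider nonnegative $N\times N$ arrays $P_0$ with row sums $\mathbf a$ and $P_1$ with column sums $\mathbf b$. Choose them to maximize the entropy of $P=P_0+P_1$. Then $P_0$ is positive only where $P$ is minimal in its row, since otherwise moving mass along the row raises the entropy. Likewise $P_1$ is positive only where $P$ is minimal in its column.

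Fix $\gamma>0$. Let $J$ and $J'$ be the sets of rows and of columns whose minimum exceeds $\gamma/N^2$, and put $s=|J|/N$, $s'=|J'|/N$. The set $\{P>\gamma/N^2\}$ is the union of these rows and columns. Its $P_0$-mass lies in the rows $J$ and its $P_1$-mass in the columns $J'$. Hence
\[
E_\gamma(P\|\mu\otimes\mu)=\sum_{j\in J}\mathbf a_j+\sum_{j\in J'}\mathbf b_j-\gamma(s+s'-ss').
\]
Profiles are nonincreasing, so the two sums are at most $\tr T\sigma_0^U$ and $\tr T'\sigma_1^V$ for some tests with $\tr T\alpha=s$ and $\tr T'\beta=s'$. The test $M=1-(1-T)\otimes(1-T')$ dominates both $T\otimes1$ and $1\otimes T'$, and $\tr M(\alpha\otimes\beta)=s+s'-ss'$. Therefore
\[
E_\gamma(P\|\mu\otimes\mu)\le\tr M(\rho-\gamma\,\alpha\otimes\beta)\le E_\gamma(\rho\|\alpha\otimes\beta).
\]
By \eqref{eq:frenkel}, $D(P\|\mu\otimes\mu)\le D(\rho\|\alpha\otimes\beta)$.

The arrays $P_0,P_1$ define a classical triple $(U',V',X)$ with the same $p$. Apply the classical inequality to it, and use \eqref{eq:var} with both reference states replaced by $\mu$. This gives
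\[
\max_iI(X;Y_i)\ge\epsilon_1D(\mathbf a\|\bar p\mu)+\epsilon_2D(\mathbf b\|p\mu)-D(\rho\|\alpha\otimes\beta).
\]
As $N\to\infty$ the right side tends to \eqref{eq:var}. This proves Theorem \ref{th:quantum}(b).

\section{Consequences for the sum rate of Marton's bound}

Let $SR$ denote the sum-rate expression in Bound \ref{bd:inner}, and let $SR^*$ be its maximum over classical $(U,V,W,X)$.

\begin{corollary}
For every binary-input broadcast channel,
\[
SR\le SR^*-(1-\eta^*)\,I(U;V|W).
\]
\end{corollary}
\begin{proof}
Apply \eqref{eq:main} with $\eta=\eta^*$ given each $W=w$. This bounds $SR+(1-\eta^*)I(U;V|W)$ by
\[
\min_iI(W;Y_i)+\sum_w\p(w)\max_iI(X;Y_i|W=w).
\]
This is the value of $SR$ when, for each $w$, the auxiliary of the better receiver equals $X$ and the other is constant.
\end{proof}

It was known that the maximum can be reached with $I(U;V|W)=0$ \cite{gjnw}. Outside the exceptional cases of Theorem \ref{th:strict}, the corollary shows that any positive binning rate $I(U;V|W)$ causes a proportional loss. For the BSSC, where $SR^*=0.3616\ldots$ bits \cite{jon09}, each bit of binning costs at least $\log_2(3/2)=0.584\ldots$ bits of sum rate.

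By Theorem \ref{th:quantum}, the corollary also holds when $W$ and one of $U,V$ are classical and the other is quantum. For the BSSC with classical $W$, we have $SR\le SR^*$ even when $U$ and $V$ are entangled.

\section*{Conclusion}

The coefficient of $I(U;V)$ can be lowered for every binary-input broadcast channel other than a pair of identical Z-channels, and its best value for the BSSC is $\log_2(4/3)$. We have not determined $\eta^*$ for a general pair of channels. We also leave open whether the inequality with $\eta=1$ holds for every binary-input channel when both auxiliaries are quantum.

\end{document}
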